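# Sharp Discount Thresholds for Softened Policy Iteration in Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies Newton's method with a line search on the $\mathcal L_2$-norm of the Optimal Bellman Residual (OBR) of a zero-sum Markov Game. This is the algorithm of Filar & Tolwinski and the exact case of Softened Policy Iteration. It is known to break down when started on a kink of the residual, but its behavior from a typical point was unknown. We show that the answer depends on the discount factor $\gamma$ through sharp thresholds. With the Wolfe conditions, the method converges on all Markov Decision Processes, on turn-based games when $\gamma\le 1/2$, and on simultaneous-move games when $\gamma<\gamma_*$, where $\gamma_*\approx0.39$ is the root of an explicit series. With Armijo's rule, it converges generically in the first two cases. Above each threshold, and for all parameters of either line search, we build a game on which the method converges to a wrong value from a set of initial points of positive measure, without ever meeting a kink.

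## 1. Introduction

In a two-player zero-sum Markov Game (MG), two agents jointly steer a state, and one pays the other a discounted stream of rewards. The game is turn-based when at most one player has a choice in each state. It is a Markov Decision Process (MDP) when that player is always the same. This paper concerns a classical way of computing the value of such a game.

Shapley (1953) solved MGs by value iteration. Pollatschek & Avi-Itzhak (1969) proposed to evaluate the greedy pair of strategies at each iteration. This is Newton's method on the Optimal Bellman Residual (OBR), and it may cycle (Van Der Wal, 1978; Condon, 1993). Filar & Tolwinski (1991) added Armijo's rule and claimed global convergence. Pérolat et al. (2016) observed that the proof needs a smoothness that the OBR lacks. They left convergence open, and built Softened LSPI on the same idea, relying on the empirical record of line-search methods on nonsmooth functions (Lewis & Overton, 2013).

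The closest earlier result is due to Badger et al. (2025). They give a three-state MDP on which Armijo's rule finds no step. Their run starts exactly on a kink, and they leave open whether the failure can be produced without doing so. Known convergent variants either add Bellman backups (Winnicki & Srikant, 2023; Badger et al., 2025) or, for MDPs, correct the direction (Zhou et al., 2026). These works do not decide whether the original method works from a typical point.

Our first group of results proves convergence (Sections 3 and 4). The second shows that the restrictions on $\gamma$ cannot be relaxed (Section 5). For the Wolfe conditions, the picture is as follows.

| Class | Always converges | Can fail on an open set |
|---|---|---|
| MDPs | every $\gamma<1$ | never |
| Turn-based MGs | $\gamma\le1/2$ | $\gamma>1/2$ |
| General MGs | $\gamma<\gamma_*$ | $\gamma>\gamma_*$ |

Our counterexamples use self-similar orbits. That device is classical for BFGS and Gauss–Newton methods (Dai, 2002; Mascarenhas, 2014), and Xie (2026) uses it for nonsmooth BFGS. There the objective can be designed freely. Here both the objective and the direction must come from a game with a prescribed discount factor.

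## 2. Background

An MG has a finite state space $S$, finite action sets, rewards $r(s,a,b)$, a kernel $p(\cdot|s,a,b)$ and a discount factor $\gamma<1$. For $v\in\mathbb R^S$, the stage game in $s$ is the matrix
$$Q_v(s)=\big(r(s,a,b)+\gamma\,p(\cdot|s,a,b)\cdot v\big)_{a,b},$$
and $\mathcal Tv(s)$ is its value. The fixed point of $\mathcal T$ is $v^*$. A stationary pair $\pi=(\mu,\nu)$ has a kernel $P_\pi$, an affine operator $\mathcal T_\pi$ and a value $v_\pi$. It is greedy at $v$ if it is a saddle point of every $Q_v(s)$. In turn-based games we take greedy pairs to be pure, and we remove duplicate actions.

Write $F(v)=\mathcal Tv-v$ and $f(v)=\frac12\|F(v)\|^2$, where $\|\cdot\|$ is the Euclidean norm. Recall that $\|v-v^*\|_\infty\le\|F(v)\|_\infty/(1-\gamma)$. Softened Policy Iteration picks $\pi_k$ greedy at $v_k$ and sets
$$u_k=v_{\pi_k},\qquad d_k=u_k-v_k,\qquad v_{k+1}=v_k+\alpha_kd_k,\qquad \alpha_k\in(0,1].$$
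With $F_k=F(v_k)$, we have $(I-\gamma P_{\pi_k})d_k=F_k$ and
$$F_{k+1}=(1-\alpha_k)F_k+e_k,\qquad e_k=\mathcal Tv_{k+1}-\mathcal T_{\pi_k}v_{k+1}.\tag{1}$$

Fix $0<c_1<c_2<1$. The usual conditions on the step are
$$f(v_{k+1})\le f(v_k)-c_1\alpha_k\|F_k\|^2,\tag{A}$$
$$f(v_{k+1})\ge f(v_k)-c_2\alpha_k\|F_k\|^2,\tag{G}$$
$$F_{k+1}^\top(I-\gamma P_{\pi_{k+1}})d_k\le c_2\|F_k\|^2.\tag{W}$$
Pérolat et al. (2016) use (A) and (G). Condition (W) is the standard curvature condition. We consider two kinds of runs.

- In a **Wolfe run**, each step satisfies (A) and at least one of (G), (W) and $\alpha_k\ge\underline\alpha$. Here $\underline\alpha\in(0,1]$ is fixed, and the step is otherwise arbitrary.
- In an **Armijo run**, $\alpha_k$ is the largest of the trial steps $\bar\alpha\eta^i$, $i\ge0$, that satisfies (A). Here $\eta\in(0,1)$ and $\bar\alpha\in(0,1]$. Filar & Tolwinski take $\bar\alpha=1$.

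A run is **regular** if the greedy pair is unique at each iterate. At such an iterate, $f$ has slope $-\|F_k\|^2$ along $d_k$, so an acceptable step exists. At a tie it may not exist, which is the failure found by Badger et al. (2025).

## 3. Softened Policy Iteration with the Wolfe Conditions

### 3.1. Markov Decision Processes

For MDPs, convergence with prescribed non-summable steps is known from optimistic policy iteration (Tsitsiklis, 2002). The danger of a line search is that its steps may be summable. The Wolfe conditions prevent this from stopping the method.

**Theorem 1.** *On an MDP, every Wolfe run halves $\|F_k\|$ within $C|S|/(1-\gamma)$ iterations, where $C$ depends only on $c_1,c_2,\underline\alpha$.*

*Proof.* See Appendix A.1. ∎

### 3.2. Markov Games

Let $R_1,R_2,\dots$ be independent with $\mathbb P(R_i>x)=1/(1+x)$ for $x\ge0$, and put
$$\kappa_n=\mathbb E\Big[\frac1{1+R_1+R_1R_2+\dots+R_1\cdots R_n}\Big].$$
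Define $\gamma_*$ as the root in $(0,1)$ of
$$2\sum_{n\ge0}\kappa_n\gamma^{n+1}=1.\tag{2}$$
We have $\kappa_0=1$, $\kappa_1=1/2$ and $\kappa_2=2-\pi^2/6$. Since $0\le\kappa_n\le\kappa_2$ for $n\ge2$, it follows that $0.389<\gamma_*<0.399$.

**Theorem 2.** *Every infinite Wolfe run, from any initial point, converges to $v^*$ if*

*(a) the game is turn-based and $\gamma\le1/2$, or*

*(b) the game is arbitrary and $\gamma<\gamma_*$.*

*Proof.* See Appendices A.2 to A.4. ∎

The proof looks backwards from a hypothetical wrong limit $\bar v$. Each iterate lies opposite, across $\bar v$, to an average of the future values $u_j$. This forces the $u_k$ to converge when $\gamma$ is below the threshold, and short steps then violate both (G) and (W).

## 4. Softened Policy Iteration with Armijo's Rule

Armijo's rule can approach a kink forever without crossing it. For MDPs, and for turn-based games below the threshold, this event has probability zero.

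**Theorem 3.** *Consider an MDP with any $\gamma<1$, or a turn-based game with $\gamma\le1/2$. The Armijo run is regular and converges to $v^*$*

*(a) for every kernel, every $v_0$ and almost every reward function;*

*(b) for every such game and almost every $v_0$, provided $\bar\alpha<1$.*

*Proof.* See Appendix A.5. ∎

Part (a) covers the original algorithm. Part (b) excludes full steps because they can map an open set to a single point.

## 5. Failure above the Thresholds

**Theorem 4.** *Let $\gamma\in(\gamma_*,1)$. Choose either kind of run and any values of its parameters. There are an MG with discount factor $\gamma$, which is turn-based if $\gamma>1/2$, and a nonempty open set $U\subset\mathbb R^S$ with the following properties.*

1. *Along every regular run started in $U$, we have $\sum_k\alpha_k<\infty$ and $\|F_k\|\ge0.99\|F_0\|>0$, and no $\pi_k$ is an equilibrium.*
2. *Infinite regular runs exist from almost every $v_0\in U$. In the Wolfe case, their steps can satisfy (A), (G) and (W) together.*

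*Proof.* See Appendix B. ∎

The limit of such a run is not even Clarke stationary, since each generalized gradient of $f$ has the form $-(I-\gamma P)^\top F(v)$ with $P$ stochastic. The run may also be taken to start at zero. Indeed, adding $\gamma p(\cdot|s,a,b)\cdot v_0-v_0(s)$ to the rewards translates all iterates by $-v_0$.

The construction has two parts. We first build a game with one sequence of damped Newton steps that spirals into a wrong value. This is where the thresholds enter. We then add states that are never entered. They leave the direction on the original states unchanged, but they reshape the residual so that the line search stabilizes the spiral.

## 6. Conclusion

A Wolfe line search on the OBR is safe for MDPs, and for games it is safe up to a threshold on $\gamma$. The threshold is $1/2$ for turn-based games and $\gamma_*$ for simultaneous moves. Above it, neither random initialization nor any fixed choice of the line-search constants restores the guarantee claimed by Filar & Tolwinski.

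Three questions remain. The case $\gamma=\gamma_*$ is undecided. Theorem 3 is not proved for simultaneous moves below $\gamma_*$. Finally, the games of Theorem 4 have many ties at the limit point. Their failure is robust in the initial value, but we do not claim that it survives a perturbation of the rewards.

## A. Proofs of Convergence

### A.1. Proof of Theorem 1

Assume that the player maximizes. The map $\alpha\mapsto(\mathcal T_{\pi_{k+1}}-\mathcal T_{\pi_k})(v_k+\alpha d_k)$ is affine, with slope $\dot e_k=\gamma(P_{\pi_{k+1}}-P_{\pi_k})d_k$. It is nonpositive at $0$ and equals $e_k\ge0$ at $\alpha_k$. Hence $0\le e_k\le\alpha_k\dot e_k$, and its value at $1$ is at least $(1-\alpha_k)\dot e_k$. The usual policy improvement argument gives, for any step,
$$u_{k+1}\ge u_k+(1-\alpha_k)\dot e_k\ge u_k.\tag{3}$$

Put $\varepsilon=(1-c_2)/4$, and call a step short if $\alpha_k<\min(\underline\alpha,\varepsilon)$. Suppose that a short step has $\|\dot e_k\|<\varepsilon\|F_k\|$. By (1), $\|F_{k+1}\|\le(1-\alpha_k(1-\varepsilon))\|F_k\|$, so (G) fails. Also $\|F_{k+1}-F_k\|\le2\varepsilon\|F_k\|$, so
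$$F_{k+1}^\top(F_k-\dot e_k)\ge(1-3\varepsilon)\|F_k\|^2,$$
and (W) fails too. This is impossible. By (3), each short step therefore increases $\sum_su_k(s)$ by at least $\varepsilon\|F_k\|/2$.

Now $0\le v^*-u_k\le2\|F_k\|/(1-\gamma)$. So at most $8|S|/(\varepsilon(1-\gamma))$ short steps occur before the residual is halved. By (A), the number of other steps in that time is bounded by a constant. ∎

### A.2. Stalled Runs

Call an infinite run satisfying (A) *stalled* if $f(v_k)\not\to0$. Then $\sum\alpha_k<\infty$, so $v_k\to\bar v$ with $F(\bar v)\ne0$. After discarding finitely many steps, all $\alpha_k<1$. The numbers $\beta_k=1-\prod_{i\ge k}(1-\alpha_i)$ decrease strictly to $0$, and unrolling the iteration gives
$$\bar v=(1-\beta_k)v_k+\beta_kz_k,\qquad z_k=\frac1{\beta_k}\sum_{j\ge k}(\beta_j-\beta_{j+1})u_j.\tag{4}$$

Fix a state $s$, and let $(\mu_k,\nu_k)$ be the strategies of $\pi_k$ there. Put $\bar Q=Q_{\bar v}(s)$ and $A_k=Q_{z_k}(s)-\bar Q$. By (4),
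$$Q_k:=Q_{v_k}(s)=\bar Q-\tfrac{\beta_k}{1-\beta_k}A_k.$$
If $(\mu,\nu)$ is a saddle point of $\bar Q$, then $\mu^\top Q_k\nu_k\le\mu_k^\top Q_k\nu$ and $\mu^\top\bar Q\nu_k\ge\mu_k^\top\bar Q\nu$. As in Mills (1956), subtracting gives $\mu_k^\top A_k\nu\le\mu^\top A_k\nu_k$. The $A_k$ are bounded, and the limit points of $(\mu_k,\nu_k)$ are saddle points of $\bar Q$. Therefore
$$\mu_k^\top A_k\nu_i\le\mu_j^\top A_k\nu_k+o(1)\qquad(i,j,k\to\infty).\tag{5}$$

**Lemma 1.** *In a stalled Wolfe run, $u_k$ does not converge.*

*Proof.* Suppose $u_k\to u$. Then $d_{k+1}-d_k\to0$, so the left side of (W) tends to $\|F(\bar v)\|^2$. Thus (W) eventually fails.

Next, $A_k\to A=Q_u(s)-\bar Q$. Applying (5) twice gives
$$\mu_k^\top A\nu_i\le\mu_j^\top A\nu_k+o(1)\le\mu_l^\top A\nu_j+o(1).$$
So any two numbers $\mu_k^\top A\nu_i$ with large indices differ by $o(1)$. The saddle inequalities give
$$\mu_k^\top(Q_{k+1}-Q_k)(\nu_{k+1}-\nu_k)\le e_k(s)\le(\mu_{k+1}-\mu_k)^\top(Q_{k+1}-Q_k)\nu_k.$$
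Since $Q_{k+1}-Q_k=\alpha_k(A+o(1))$, we get $e_k=o(\alpha_k)$. By (1), (G) eventually fails as well. As $\alpha_k\to0$, this is a contradiction. ∎

### A.3. Proof of Theorem 2(a)

We show that $u_k$ is eventually constant in any stalled run. Discard finitely many steps so that every $\pi_k$ occurs infinitely often. Each is then greedy at $\bar v$. Let
$$M=\max_{k,l}\|u_k-u_l\|_\infty=u_k(s)-u_l(s)$$
for suitable $k,l,s$, and suppose $M>0$.

Let $a,b$ be the actions of $\pi_k,\pi_l$ in $s$, with transition vectors $p_a,p_b$. Put $\Delta(v)=Q_v(s,a)-Q_v(s,b)$. This affine function vanishes at $\bar v$. It is nonnegative at $v_k$ if $s$ belongs to the maximizer, and at $v_l$ otherwise. By (4), $\Delta(z)\le0$ for some $z\in\{z_k,z_l\}$.

The average $z$ gives positive weight to both $u_k$ and $u_l$, so its sup-distance to each is less than $M$. Hence
$$M=\gamma p_a\cdot(u_k-z)+\Delta(z)+\gamma p_b\cdot(z-u_l)<M$$
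when $\gamma\le1/2$. So $M=0$, and Lemma 1 concludes. ∎

### A.4. Proof of Theorem 2(b)

For $y\in(0,1]$ and $\theta$ uniform on $(0,1)$, set
$$Y=\frac{y(1-\theta)}{y+\theta(1-y)},\qquad\mathcal Ah(y)=(1-y)\,\mathbb Eh(Y).$$
Let $\rho_0(y)=1-y$ and $\rho_n=\mathcal A^n\rho_0$, so that $0\le\rho_n\le\rho_0$.

**Lemma 2.** *The function $\sigma_n(y)=-y\rho_n'(y)$ is nonnegative and nondecreasing. Moreover $\sigma_n(1)=\kappa_n$ and $\int_0^1\rho_n=\kappa_{n+1}$.*

*Proof.* We have $1/Y=1+R/y$, where $R=\theta/(1-\theta)$ has the law of $R_1$. Thus $\mathbb P(Y\le x)=x/(x+y-xy)$, with density $y/(x+y-xy)^2$. Since $\rho_n(Y)=\int_Y^1\sigma_n(x)\,dx/x$,
$$\rho_{n+1}(y)=\int_0^1\frac{(1-y)\,\sigma_n(x)}{x+y-xy}\,dx.$$
Differentiating gives $\sigma_{n+1}(y)=\mathbb E\sigma_n(Y)$. As $\sigma_0(y)=y$ and $Y$ increases with $y$, induction gives the first claim. Iterating $1/Y=1+R/y$ gives $\sigma_n(1)=\kappa_n$. Finally, $Y$ is uniform when $y=1$, so integration by parts yields $\int\rho_n=\int\sigma_n=\sigma_{n+1}(1)$. ∎

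In particular,
$$\kappa_2=\iint\frac{y(1-x)}{x+y-xy}\,dx\,dy=\sum_{n\ge0}\frac1{(n+1)(n+2)^2}=2-\frac{\pi^2}6.$$

Consider a stalled run. In the rest of this subsection, norms are sup-norms. Put $V_k=\mu_k^\top A_k\nu_k$. By (5),
$$V_k-V_j\le\mu_j^\top(A_k-A_j)\nu_k+o(1)\le\gamma\|z_k-z_j\|+o(1).$$
Also $u_k(s)=\mathcal T_{\pi_k}\bar v(s)+V_k+\gamma P_{\pi_k}(u_k-z_k)(s)$, and $\mathcal T_{\pi_k}\bar v\to\mathcal T\bar v$. Therefore
$$\|u_k-u_j\|\le\gamma\big(\|u_k-z_k\|+\|z_k-z_j\|+\|z_j-u_j\|\big)+o(1).\tag{6}$$

Define $u(\tau)=u_k$ on $(\beta_{k+1},\beta_k]$ and $z(\tau)=\tau^{-1}\int_0^\tau u$. For $\tau$ in that interval, $z_k$ lies on the segment from $u_k$ to $z(\tau)$. So (6) implies, as $\tau,\tau'\to0$,
$$\|u(\tau)-u(\tau')\|\le\gamma\big(\|u(\tau)-z(\tau)\|+\|z(\tau)-z(\tau')\|+\|z(\tau')-u(\tau')\|\big)+o(1).\tag{7}$$

Let $a=\limsup_{\tau\to0}\|u(\tau)-z(\tau)\|$ and $h(y)=\limsup_{\tau\to0}\|z(\tau)-z(y\tau)\|$. The function $h$ is bounded and continuous on $(0,1]$. We have the identities
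$$z(\tau)-z(y\tau)=(1-y)\,\mathbb E\big[u(\tau(y+\theta(1-y)))-u(\tau y(1-\theta))\big],$$
$$u(\tau)-z(\tau)=\mathbb E\big[u(\tau)-u(\theta\tau)\big].$$
With (7) and Fatou's lemma, they give
$$h\le2\gamma a\rho_0+\gamma\mathcal Ah,\qquad a\le2\gamma a+\gamma\int_0^1h.$$
Iterating the first inequality gives $h\le2a\sum_n\gamma^{n+1}\rho_n$. By Lemma 2, the second then gives $a\le2a\sum_n\kappa_n\gamma^{n+1}$.

So $a=0$ when $\gamma<\gamma_*$. By (6), $M=\limsup_{j,k}\|u_k-u_j\|$ satisfies $M\le\gamma M$. Thus $u_k$ converges, and Lemma 1 concludes. ∎

### A.5. Proof of Theorem 3

**A null set.** For $x\in(0,\bar\alpha]$, let $\alpha(x)$ be the largest trial step strictly below $x$, and put $\Psi(x)=(x-\alpha(x))/(1-\alpha(x))$. For $\delta>0$, let
$$H_\delta=\bigcup_{i\ge0}\big[\bar\alpha\eta^i/(1+\delta),\,\bar\alpha\eta^i\big].$$
Let $E_\delta$ be the set of $x$ whose orbit under $\Psi$ tends to $0$ and avoids $H_\delta$.

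Take $x\in E_\delta$, and let $I_n$ be the interval of points whose first $n$ values of $\alpha(\cdot)$ agree with those of $x$. By induction, $\Psi^n$ maps $I_n$ affinely onto an interval $(0,b_n]$, and $|I_n|\le b_n\to0$. The set $H_\delta$ fills at least a fraction $\eta\delta/(1+\delta)$ of $(0,b_n]$. So $x$ is not a density point of $E_\delta$. By Lebesgue's density theorem, $E=\bigcup_mE_{1/m}$ is null.

**Stalled runs meet it.** Consider a stalled regular Armijo run. By (3) or Appendix A.3, $u_k$ is eventually constant, so the iterates approach $\bar v$ along a line. For large $k$, a single pair $\pi=\pi_k$ is greedy on $[v_k,\bar v]$, and $\bar v=v_k+\beta_kd_k$.

For a trial $\alpha\le(1+\delta)\beta_k$, the error in (1) is $O(\delta\alpha)$. For some $\delta>0$ and all large $k$, every such trial therefore satisfies (A). But $\alpha_k<\beta_k$. Hence $\beta_k\notin H_\delta$, $\alpha_k=\alpha(\beta_k)$ and $\beta_{k+1}=\Psi(\beta_k)$. Thus $\beta_k\in E$.

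The trials $\alpha_k/\eta$ are rejected, so $\pi$ ceases to be greedy just beyond $\bar v$. Some gap $\Delta(v)=Q_v(s,a)-Q_v(s,b)$ therefore changes sign at $\bar v$ along the line. For large $k$,
$$\frac{\Delta(v_k)}{\Delta(v_\pi)}=-\frac{\beta_k}{1-\beta_k}\in E',\tag{8}$$
where $E'$ is a fixed null subset of $(-\infty,0)$.

**Genericity.** There are countably many finite histories of steps and pairs. For each of them, $v_k$ is a fixed convex combination of $v_0$ and values of pure pairs. It suffices to show that (8) and the tie $\Delta(v_k)=0$ are null events for each history and each $s,a,b,\pi$.

For (b), $v_k$ is an invertible affine function of $v_0$, and $v_\pi$ is constant. A constant $\Delta$ is nonzero and gives neither event. Otherwise both events are null.

For (a), vary only $r(s,b)$. The slope of $\Delta(v_0)$ in this variable is $-1$. So is the slope of $\Delta(v_{\pi'})$ when $\pi'(s)\ne b$. When $\pi'(s)=b$, the slope is $\gamma p_a\cdot w-w(s)$, where $w=(I-\gamma P_{\pi'})^{-1}\mathbf 1_s$. It is negative because $0\le w\le w(s)$.

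So $\Delta(v_k)$ and $\Delta(v_\pi)$ are both affine with negative slope. The first vanishes at one point only. Their ratio is either a positive constant or a nonconstant Möbius function, so (8) holds only on a null set. Fubini's theorem concludes. ∎

## B. Proof of Theorem 4

### B.1. Spirals and Signals

Let $\eta$ be the backtracking factor, or $1/2$ in the Wolfe case. For an integer $L\ge2$ and $k\in\mathbb Z$, put $t_k=\eta^{\lfloor k/L\rfloor}$. From now on, $\beta_k=\sum_{j\ge k}t_j$.

A **spiral** is an MG on $S_0\cup\{o\}$, together with pure pairs $\pi^1,\dots,\pi^K$, where $K=|S_0|\ge3$ is a multiple of $L$. We require the following.

- Rewards depend only on the state, and $o$ is absorbing with reward $0$.
- The restrictions $D_k$ of $v_{\pi^k}$ to $S_0$ are linearly independent.
- Extend $D_k$ and $\pi^k$ periodically, and put $x_k=-\sum_{j\ge k}t_jD_j$. Then $\pi^k$ is a strict saddle point of every stage game at $x_k$, with $x_k(o)=0$.

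Thus $x_{k+1}=x_k+t_kD_k$ and $x_{k+K}=\lambda x_k$, where $\lambda=\eta^{K/L}$. No $\pi^k$ is an equilibrium. Otherwise it would be greedy at $D_k$, hence at $x_k+t_kD_k$, where only $\pi^{k+1}$ is greedy.

We design the rows of the matrix $(D_1,\dots,D_K)$ first. A **signal** is a real sequence $w$ with a period that is a multiple of $L$. Put
$$X_k(w)=-\sum_{j\ge k}t_jw_j,\qquad Z_k(w)=-X_k(w)/\beta_k.$$
A $K$-periodic signal $w$ is **produced** from a set $\mathcal U$ if there are $c\in\mathbb R$ and inputs $w^{ij}\in\mathcal U$, indexed by $i,j$ modulo $K$, such that
$$w_k=c+w^{kk}_k,\qquad X_k(w^{jk})\le X_k(w^{kk})\le X_k(w^{kj})\quad\text{for all }j,k.\tag{9}$$
The production is turn-based if $w^{ij}$ depends only on $i$, or only on $j$. If $\mathcal U=-\mathcal U$ and $w$ is produced, then so is $-w$, by exchanging the players.

A **closed family** is a finite set $\mathcal W=-\mathcal W$ of signals with a common period $K_0$ and the following property. For some $\gamma'<\gamma$ and every multiple $K$ of $K_0$, the set $\gamma'\operatorname{conv}\mathcal W$ produces every member of $\mathcal W$, and every $K$-periodic signal with entries in $[-1/3,1/3]$.

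**Lemma 3.** *A closed family yields a spiral with discount factor $\gamma$. The spiral is turn-based if all productions are.*

*Proof.* Take a multiple $K\ge|\mathcal W|+6$ of $K_0$. Add to $\mathcal W$ the six signals for which $X_k(w)$ equals
$$\pm\varepsilon\beta_k,\qquad\pm\varepsilon\beta_k\cos(2\pi k/K),\qquad\pm\varepsilon\beta_k\sin(2\pi k/K).$$
They are $K$-periodic, and they are produced when $\varepsilon$ is small. Pad the list with zero signals to obtain $K$ rows, indexed by $S_0$. Call the columns $D_k$, and define $x_k$ as above. The rows sum to zero, so $\mathbf 1\cdot D_k=0$.

The added rows provide vectors $E_k$ with
$$E_k\cdot x_j=\varepsilon\beta_j\big(\cos(2\pi(j-k)/K)-1\big).$$
This is zero for $j\equiv k$ and negative otherwise. In particular $E_k\cdot D_k<0$, and we rescale $E_k$ so that $E_k\cdot D_k=-1$.

Fix a state $s$. Each of its inputs is $w_k^{ij}=\gamma\,p^{ij}\cdot D_k$ for a vector $p^{ij}\ge0$ of mass at most $\gamma'/\gamma$. Let $\chi_1$ and $\chi_2$ be $1$ or $0$ according to whether each player has a choice in $s$. Replace $p^{ij}$ by
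$$p^{ij}+\delta\mathbf 1+\delta^2(\chi_1E_i-\chi_2E_j).$$
For small $\delta$, these vectors are positive and have mass below $1$. Use them as transitions, and send the remaining mass to $o$. By (9), the action pair $(k,k)$ is now a strict saddle point at $x_k$. With $r(s)=c+\gamma\delta^2(\chi_1-\chi_2)$, we also have
$$D_k(s)=r(s)+\gamma\,p^{kk}\cdot D_k.$$

Finally, perturb the square matrix $(D_k)$ slightly to make it invertible. Since $D_k\ne0$, the last identity can be restored by adding a small multiple of $D_k$ to $p^{kk}$, which in a turn-based state is the vector of action $k$. The finitely many strict inequalities persist. ∎

### B.2. A Turn-Based Family for $\gamma>1/2$

Choose $g>1/2$ and $\delta>0$ with $\gamma'=g(1+\delta)<\gamma$. Put $a_0=\eta$, $m_0=2$, and
$$a_{n+1}=2ga_n,\qquad m_{n+1}=m_n+\lceil ga_nm_n/(\delta\eta)\rceil.$$
Choose $\bar n$ with $ga_{\bar n}\ge2$, and let $L=K_0=m_{\bar n}$.

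A *pulse* at $j$, of height $a$ and width $m\le L$, is an $L$-periodic signal $b$ supported on $[j,j+m)+L\mathbb Z$ with $b_j=a$. We require the sums $\sum_{i=j}^kt_ib_i$ to be nonnegative for $j\le k<j+m$, and zero for $k=j+m-1$. Then $X_k(b)\ge0$ for all $k$, with equality outside $(j,j+m)+L\mathbb Z$.

For each $n\le\bar n$ and each $j$ modulo $L$, we build a pulse $b^{n,j}$ of height $a_n$ and width $m_n$ with $\pm gb^{n,j}\in\gamma'\operatorname{conv}\mathcal W$. Start with $b_j^{0,j}=\eta$ and $b^{0,j}_{j+1}=-\eta t_j/t_{j+1}$, and put $\pm b^{0,j}$ in $\mathcal W$.

Given level $n$, let $I=[j,j+m_n)+L\mathbb Z$ and
$$w=g\,(b^{n,j}+a_n\mathbf 1_I).$$
A maximizer produces $w$ with $c=ga_n$, using as $k$-th input $gb^{n,j}$ for $k\in I$ and $-gb^{n,k}$ for $k\notin I$. Indeed, $X_k(gb^{n,j})\ge0$, and all other inputs have $X_k\le0$. For $k\notin I$, both $X_k(gb^{n,j})$ and $X_k(-gb^{n,k})$ vanish. So the $k$-th input always maximizes $X_k$.

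Let $w'$ be the negative multiple of the indicator of $[j+m_n,j+m_{n+1})+L\mathbb Z$ for which $w+\delta w'$ has zero $t$-weighted sum over $[j,j+m_{n+1})$. The weights in this window differ by a factor at most $1/\eta$, so $|w'|\le1$ by the choice of $m_{n+1}$. Put $\pm w$ and $\pm w'$ in $\mathcal W$. Then $b^{n+1,j}=w+\delta w'$ is a pulse of height $2ga_n$, and $\pm gb^{n+1,j}\in\gamma'\operatorname{conv}\mathcal W$.

It remains to produce an arbitrary signal $w$ with entries in $[-1,1]$, which covers the $b^{0,j}$ and the $w'$. A maximizer does so with $c=1$ and $k$-th input
$$-\frac{1-w_k}{a_{\bar n}}\,b^{\bar n,k}.$$
The coefficient has size at most $g$. This input has $X_k=0$, and all others have $X_k\le0$. So $\mathcal W$ is closed.

### B.3. A Simultaneous-Move Family for $\gamma>\gamma_*$

Choose $\gamma_*<g<\gamma'<\gamma$. Let $\rho=2\sum_n\gamma_*^{n+1}\rho_n$, so that
$$\rho(y)=\gamma_*(1-y)\big(2+\mathbb E\rho(Y)\big).\tag{10}$$
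By Lemma 2 and (2), $\varphi(\ell)=\rho(e^{-\ell})$ is bounded, nondecreasing and concave, with $\varphi(0)=0$ and $\varphi'(0)=1$. Hence $\varphi(|\ell-\ell'|)$ is a metric on $\mathbb R$.

We use two facts from optimal transport. For a bounded continuous supermodular cost, the countermonotone coupling minimizes the expected cost (Cambanis et al., 1976). For a bounded metric cost, the minimum equals the supremum of the difference of means over 1-Lipschitz functions (Kantorovich–Rubinstein duality; Villani, 2009, Chapter 5).

Apply them to $\ell=-\log(y+\theta(1-y))$ and $\ell'=-\log(y(1-\theta))$. These variables are countermonotone, and their supports lie on opposite sides of $-\log y$. The cost $\varphi(\ell'-\ell)$ is supermodular by concavity. So for $y<1$ and $\varepsilon>0$, there is a function $G$, 1-Lipschitz for the metric above, with $G(0)=0$ and
$$\mathbb EG(\ell)-\mathbb EG(\ell')\ge\mathbb E\rho(Y)-\varepsilon.\tag{11}$$

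**Discretization.** Choose $H$ with $e^{-H}\le\varepsilon$ and $\varphi(H)\ge(1-\varepsilon)\sup\varphi$. Choose an integer $q$ with $P=q\log(1/\eta)\ge4H$. Put $\ell_k=-\log\beta_k$, and take $L$ so large that $\ell_{k+1}-\ell_k\le\varepsilon$ for all $k$. Let $K_0=qL$, so that $\ell_{k+K_0}=\ell_k+P$. Define a metric on indices modulo $K_0$ by
$$\operatorname{dist}(k,j)=\varphi\Big(\min\big\{H,\ \min_{n\in\mathbb Z}|\ell_k-\ell_j-nP|\big\}\Big).$$
Call a signal *tame* if it equals $V+\omega$, where $|\omega_k|\le g$ and $|V_k-V_j|\le g\operatorname{dist}(k,j)$.

Take $k<j$ with $\ell_j-\ell_k\le P/2$, and put $y=\beta_j/\beta_k$. On the window $\ell_k\le\ell_i\le\ell_j+H$, define
$$V_i=g(1-\varepsilon)G(\ell_i-\ell_k),\qquad\omega_i=g\ \ (i<j),\qquad\omega_i=-g\ \ (i\ge j).$$
The window has length at most $P-H$, so on it $\operatorname{dist}(i,i')\ge(1-\varepsilon)\varphi(|\ell_i-\ell_{i'}|)$. Extend $V$ to a $g$-Lipschitz function of the index modulo $K_0$, and extend $\omega$ by zero on the remaining residues. This gives a tame signal $b^{kj}$.

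Regard $b=b^{kj}$ as the function equal to $b_i$ on $(\beta_{i+1},\beta_i]$. Then $Z_k(b)-Z_j(b)$ is $1-y$ times the difference between its means on $(\beta_j,\beta_k]$ and on $(0,\beta_j]$. For $e^{-H}\beta_j\le\tau\le\beta_k$, this function is within $O(\varepsilon)$ of $g(\pm1+G(\log(\beta_k/\tau)))$. The remaining $\tau$ fill a fraction at most $\varepsilon$ of $(0,\beta_j]$. So (11) and (10) give, with absolute implied constants,
$$Z_k(b)-Z_j(b)\ge(1-y)\big(g(2+\mathbb E\rho(Y))-O(\varepsilon)\big)\ge\big(g/\gamma_*-O(\varepsilon)\big)\rho(y).$$

When $j=k+1$, we also have $b_k-Z_k(b)=\frac y{1-y}(Z_k(b)-Z_{k+1}(b))$, and $\rho(y)/(1-y)\to1$ as $y\to1$. For small $\varepsilon$, we thus obtain finitely many tame signals such that

- for every $k$, one of them has $b_k-Z_k(b)\ge1$;
- for all $k,j$, one of them has $|Z_k(b)-Z_j(b)|\ge\operatorname{dist}(k,j)$.

**Closure.** Let $V+\omega$ be any tame signal. By these two properties, we can choose inputs of the form $ab+a'$, with $b$ in our finite set and $|a|\le g$, such that
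$$Z_k(w^{kj})=V_k,\qquad Z_j(w^{kj})=V_j,\qquad w_k^{kk}=V_k+\omega_k.$$
Then (9) holds with equalities and $c=0$.

Apply this to our finite set, and to all signals with entries in $[-1/3,1/3]$, which are tame with $V=0$. The constants $a'$ are uniformly bounded. Let $\mathcal W$ consist of the $\pm b^{kj}$ and two constant signals $\pm C$, with $(\gamma'-g)C\ge\sup|a'|$. All inputs then lie in $\gamma'\operatorname{conv}\mathcal W$, and constant signals are produced from the zero input. So $\mathcal W$ is closed.

### B.4. Shaping the Residual

Fix a spiral. For a value vector $v$, let $x(v)=(v(s)-v(o))_{s\in S_0}$. Let
$$\psi=\max_{l\in\mathcal L_+}l-\max_{l\in\mathcal L_-}l,$$
where $\mathcal L_\pm$ are finite sets of linear forms on $\mathbb R^{S_0}$.

For each sign, add $N$ maximizer states, called *spectators*, with reward $\pm R/\sqrt N$ and one action for each $l\in\mathcal L_\pm$. That action moves to $S_0$ with probabilities $\mathbf 1/(2K)+\delta_0l$, and to $o$ otherwise, where $\delta_0$ is small and fixed. No transition enters a spectator. Greedy choices in all states depend only on the ray through $x(v)$.

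**Lemma 4.** *For $c<1$ and $\varepsilon>0$, there are $R$, $N$ and $\varrho>0$ with the following property. Let $\|v\|\le\varrho$, and let $\pi$ be the unique greedy pair at $v$. For $\alpha\in(0,1]$, put $v'=v+\alpha(v_\pi-v)$ and*
$$B=\psi(x(v'))-\nabla\psi(x(v))\cdot x(v').$$

*(i) If $f(v')\le f(v)$, then $B\le\varepsilon\alpha$.*

*(ii) If $\alpha\le\varrho$ and $B\le0$, then $f(v')<f(v)-c\alpha\|F(v)\|^2$.*

*(iii) If $\alpha\le\varrho$ and no spectator changes its action, then the left side of (W) exceeds $c\|F(v)\|^2$.*

*Proof.* Let $r=F(0)$ be the reward vector, and let $e$ be the error in (1). We have $\|r\|^2=\|r|_{S_0}\|^2+2R^2$ and
$$\big|r\cdot e-\gamma\delta_0R\sqrt N\,B\big|\le C_0\alpha.$$
Here $C_0$ bounds the contribution of $S_0$, and does not depend on $R$ or $N$ when $\|v\|\le1$. In case (iii), we may likewise assume $|r^\top\gamma(P_{\pi'}-P_\pi)(v_\pi-v)|\le C_0$, where $\pi'$ is greedy at $v'$.

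Choose $R$ with $C_0\le(1-c)\|r\|^2/2$. Then choose $N$ with $5\|r\|^2\le\varepsilon\gamma\delta_0R\sqrt N$. For this game, $F(v)=r+O(\varrho)$ and $e=O(\alpha)$. If $\alpha\le\varrho$, then
$$f(v')-f(v)=-\alpha\|r\|^2+r\cdot e+O(\varrho\alpha).$$
This proves (ii) for small $\varrho$. In (iii), the left side of (W) is at least $\|r\|^2-C_0-O(\varrho)$, which suffices.

For (i), write $F=F(v)$, so that $\|(1-\alpha)F+e\|\le\|F\|$. If $\alpha\le1/2$, expanding gives $F\cdot e\le2\alpha\|F\|^2$. If $\alpha>1/2$, then $\|e\|\le2\|F\|$ gives $F\cdot e\le4\alpha\|F\|^2$. Hence $\gamma\delta_0R\sqrt NB\le5\alpha\|r\|^2$ for small $\varrho$. ∎

Decrease $\varrho$ so that $\|F\|$ varies by less than one percent on the ball of radius $\varrho$. In the Wolfe case, also require $\varrho<\underline\alpha$.

Along a run, put $\tilde x=x(v_n)/\prod_{i<n}(1-\alpha_i)$. Suppose that the greedy pair on $S_0$ is $\pi^k$. A trial $\alpha<1$ then moves $\tilde x$ to $\tilde x'=\tilde x+hD_k$, where
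$$h=\frac{\alpha}{(1-\alpha)\prod_{i<n}(1-\alpha_i)}\ge\alpha,\qquad\frac B\alpha=\frac{\psi(\tilde x')-\nabla\psi(\tilde x)\cdot\tilde x'}{h}.$$
The trial $\alpha=1$ is the limit $h\to\infty$.

In both cases below, $U$ consists of the points with $\|v_0\|<\varrho/2$ and $x(v_0)$ close to $m_1x_1$, for a small $m_1>0$. We show by induction that the accepted lengths satisfy $\sum h\le Cm_1$, with $C$ independent of $m_1$. For small $m_1$, this keeps all iterates in the ball and all steps below $\varrho$, so Lemma 4 continues to apply. It also proves part 1 of Theorem 4.

### B.5. Wolfe Runs

The vectors $x_1,\dots,x_K$ form a basis, since their span contains every $D_k$. Define linear forms $\xi_j$ by $\xi_j(x_j)=1$ and $\xi_j(x_i)=0$ for $i\not\equiv j$. Then $\xi_{j+K}=\xi_j/\lambda$. Apply Lemma 4 with $c=c_2$ and
$$\psi=\sum_{j=1}^K|\xi_j|.$$
Choose $\delta\in(0,1/2)$ such that $(1+\delta)^K\lambda<1$ and $\pi^k$ is strictly greedy on the cone
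$$\xi_k>0,\qquad|\xi_j|\le\delta\xi_k\quad(k<j<k+K).$$
Take $\varepsilon$ so small that $\varepsilon'=\varepsilon/\lambda\le\lambda\delta2^{-K-1}$.

We say that phase $k$ starts at $\tilde x$ if
$$\xi_k=m>0,\qquad|\xi_{k+i}|\le\delta2^{-i}m\quad(1\le i<K).\tag{12}$$
This holds with $k=1$ on a neighborhood of $m_1x_1$.

A step $h=yt_k$ along $D_k$ lowers $\xi_k$ by $y$, raises $\xi_{k+1}$ by $y$, and fixes the other coordinates. By (i), a coordinate that changes sign ends with size at most $\varepsilon'y$. In particular $\alpha<1$ and $y\le2m$, so the step is below $\varrho$. By (ii) and (iii), some coordinate must change sign, since otherwise both (G) and (W) fail.

If $\xi_{k+1}<0$, it is the first coordinate to change sign, so $y\le\delta m$. Afterwards $0<\xi_{k+1}\le\varepsilon'\delta m$, and the iterate is still in the cone of $\pi^k$.

Once $\xi_{k+1}>0$, the next step changes the sign of $\xi_k$ and leaves $|\xi_k|\le2\varepsilon'm$. Since $\xi_k+\xi_{k+1}$ is conserved, the new value $m'$ of $\xi_{k+1}$ lies in $[(1-\delta)m,(1+\delta)m]$. We have $m'\ge m/2$ and $|\xi_{k+K}|\le\delta2^{-K}m$, so (12) holds for $k+1$.

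Phase $k$ thus has total length at most $3mt_k$, with $m=O((1+\delta)^km_1)$. These lengths sum to $O(m_1)$.

For part 2, start where no $\xi_j$ vanishes. Condition (A) is strict for small $\alpha$ and fails at $\alpha=1$. Let $\alpha'$ be the first positive step at which it is an equality. Steps slightly below $\alpha'$ satisfy (A) and (G), and all but finitely many keep every $\xi_j$ nonzero. By the analysis above, they land in one of the cones, where $f$ is piecewise quadratic. The left slope at $\alpha'$ is at least $-c_1\|F\|^2$, so these steps satisfy (W) too. The run can therefore be continued forever. ∎

### B.6. Armijo Runs

Backtracking cannot stop at a prescribed point in one step. We split each segment of the spiral into an adjustable approach and a jump whose length is a trial step.

**The function $\psi$.** Choose $\zeta\in(0,1/2)$ such that $\pi^k$ is strictly greedy on
$$I_k=\{x_k+yt_kD_k:0\le y\le\zeta\}.$$
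Define coordinates by $x=-\sum_{j=1}^K\tau_jt_jD_j$, and put $\Lambda=1/(1-\lambda)$. At $x_k$, for $1\le k\le K+1$, we have $\tau_j=\Lambda-1$ for $j<k$ and $\tau_j=\Lambda$ for $j\ge k$. With $a=(\Lambda-\zeta)/(\Lambda-1)$, define
$$\omega_1=\frac{\Lambda-\zeta}{\Lambda}\tau_K,\qquad\omega_2=a\tau_1,\qquad\omega_k=\frac{\Lambda-\zeta}{1-\zeta}(a\tau_1-\tau_2)\quad(3\le k\le K).$$
Each $\omega_k$ is independent of $\tau_k$ and equals $\Lambda-\zeta$ at $x_k$. So the form $W_k=t_k(\omega_k-\tau_k)$ satisfies
$$W_k(D_k)=1,\qquad W_k(x_k+yt_kD_k)=t_k(y-\zeta).$$

Let $J_k=\{x_k+yt_kD_k:y\ge\zeta+(1-\zeta)/\eta\}$. The cones generated by the $I_k$ meet only at $0$. They also meet the closed cone generated by any $J_j$ only at $0$, because $\xi_j<0$ on the latter.

Choose closed polyhedral cones $\Gamma_k$, containing $I_k$ in their interiors, with the same two properties. Let $\phi_k\ge0$ be a maximum of linear forms that vanishes exactly on $\Gamma_k$. For large $M$, compactness and homogeneity show that
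$$\psi=\min_k\big(|W_k|+M\phi_k\big)\ge0$$
equals $|W_k|$ near $I_k$ and is at least $2W_k$ on $J_k$. It is a difference of two maxima of linear forms, since $\min_kg_k=\sum_kg_k-\max_k\sum_{j\ne k}g_j$. Note also that
$$\psi(x_{k+1})=\zeta t_{k+1}<(1-\zeta)t_k=W_k(x_{k+1}).\tag{13}$$

Apply Lemma 4 with $c=c_1$ and a small $\varepsilon$. Take $m_1=\bar\alpha\eta^i/(1-\zeta)$ with $i$ large. Lap $n$ has scale $m=\lambda^{n-1}m_1$ and consists of phases $1,\dots,K$. We show that phase $k$ starts within $O(\varepsilon m)$ of $mx_k$, with constants depending only on the spiral and $\psi$. For small $m_1$, all accepted steps have $1\le h/\alpha\le1+\varepsilon$.

**Approach.** At the start of phase $k$, we have $W_k<0$ and $\nabla\psi=-W_k$. Since $\psi\ge0$, part (i) gives $W_k(\tilde x')\le\varepsilon h$ for every accepted step. So the iterates stay near $mI_k$. If $W_k$ remains negative forever, the remaining total length is $O(m)$ and we are done. Otherwise an iterate reaches $0<W_k\le2\varepsilon mt_k$.

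**Jump.** Now $\nabla\psi=W_k$. The number $\alpha^\circ=(1-\zeta)mt_k$ is a trial step. It lands near $mx_{k+1}$, where $B<0$ by (13). So it satisfies (A) by (ii).

Any larger trial has $h\ge\alpha^\circ/\eta$. It lands within $O(\varepsilon m)$ of the point of $mJ_k$ at which $W_k=h$. Hence $B/\alpha\ge1/2$, and that trial is rejected by (i). Thus $\alpha^\circ$ is the accepted step.

**Errors.** The phase changes only $\tau_k$, and it ends with
$$\big|\tau_k-\omega_k+(1-\zeta)m\big|\le3\varepsilon m.$$
Let $\delta_j$ be the deviation of $\tau_j/m$ from its value on the spiral. During a lap, the deviations are overwritten in order:
$$\delta_1\leftarrow\tfrac{\Lambda-\zeta}\Lambda\,\delta_K+O(\varepsilon),\qquad\delta_2\leftarrow a\delta_1+O(\varepsilon),$$
$$\delta_k\leftarrow\tfrac{\Lambda-\zeta}{1-\zeta}(a\delta_1-\delta_2)+O(\varepsilon)=O(\varepsilon)\qquad(k\ge3).$$
The last bound does not depend on earlier deviations. Passing to the next lap divides all deviations by $\lambda$. So if they start below $\varepsilon$, which defines $U$, they remain $O(\varepsilon)$ forever. Each lap has length $O(m)$, and $\sum h=O(m_1)$.

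**Regularity.** The greedy pair on $S_0$ is strict at every iterate, and spectator ties lie in finitely many hyperplanes. Each of the countably many histories of steps below $1$ makes $v_n$ an invertible affine function of $v_0$. Hence the run is regular, and therefore infinite, for almost every $v_0\in U$. ∎
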